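# Solving Lipschitz Monotone Equations on Grids Locally in the Maximum Norm: The Critical Dimension Is Four without Constraints and One with Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz monotone equations whose unknowns sit on a finite subset of $\mathbb Z^d$, are coupled only to their neighbours, and admit a solution with uniformly bounded blocks. No strong monotonicity or error bound is assumed. We ask whether every equation can be satisfied to within $\varepsilon$ when each site sees the problem only within a radius independent of the number of unknowns. Without constraints, this is possible for every $\varepsilon$ exactly when $d\le4$. The required radius is polynomial in $1/\varepsilon$ for $d\le3$ and is $\exp(\varepsilon^{-\Theta(1)})$ for $d=4$. With sitewise convex constraints, it is possible exactly when $d=1$, and the optimal radius is $\Theta(\varepsilon^{-3})$. The lower bounds also apply to the number of evaluations made by conjugate gradient projection methods, however their scalar parameters are chosen.

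## 1. Introduction

Our subject is the problem

$$H(t)=0,\qquad t\in\mathscr C, \tag{1}$$

in which $\mathscr C\subseteq\mathbb R^n$ is closed and convex, and $H:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone:

$$(H(t)-H(t'))^T(t-t')\ge0,\qquad t,t'\in\mathbb R^n. \tag{2}$$

Large instances often have a *grid structure*. A block $t_i\in\mathbb R^q$ is attached to each site $i$ of a finite set $V\subset\mathbb Z^d$. The block $H_i(t)$ depends only on the $t_j$ with $|j-i|\le1$, where $|\cdot|$ is the maximum norm on $\mathbb Z^d$, and $\mathscr C=\prod_i\mathscr C_i$. Banded systems are the case $d=1$. We write $\|\cdot\|$ for the Euclidean norm and put $\|t\|_\infty=\max_i\|t_i\|$.

Derivative-free projection methods, which build on the work of Solodov and Svaiter [2], are intended for large systems. Fang, Wang, and Ding [1] tested their hybrid conjugate gradient projection method on the nonnegative orthant, mostly with diagonal or tridiagonal mappings and always from starting points with bounded entries. Their iteration counts hardly change as $n$ grows from 5000 to 30000. Can monotonicity and Lipschitz continuity alone guarantee such independence of the problem size? An evaluation of $H$ passes information only between neighbouring sites, so we study how far information has to travel.

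Diakonikolas [3] and Yoon and Ryu [4] obtained near-optimal and optimal bounds for the Euclidean residual. These bounds are proportional to the Euclidean distance to a solution. In the unconstrained case they give order $\sqrt n/\varepsilon$ evaluations when the solution has bounded entries. The mesh independence principle of Allgower et al. [5] and the decay estimates of Demko et al. [6] and Shin et al. [7] are independent of the size, but they require uniform invertibility. In the local model of Linial [8], Kuhn et al. [9] approximated covering and packing linear programs by averaging local solutions. That technique relies on convexity of the local solution sets, which fails for (1).

In this paper, we settle the question of size-independent locality in every grid dimension. We normalize $H$ to be 1-Lipschitz and assume a solution with $\|t^*\|_\infty\le1$. A Lipschitz constant $L$ and a bound $\|t^*-t_0\|_\infty\le R$ reduce to this case, with $\varepsilon$ replaced by $\varepsilon/(LR)$.

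A *local rule of radius $T$* computes each block $t_i$ from $\varepsilon$, $i$, and the data $(j,H_j,\mathscr C_j)$ with $|j-i|\le T$. It *succeeds* if

$$t\in\mathscr C,\qquad \|H(t)\|_\infty\le\varepsilon. \tag{3}$$

For all sufficiently small $\varepsilon$, Theorems 1–3 give the following values for the least radius of a rule that succeeds on all such problems.

| | $d=1$ | $d=2,3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| $\mathscr C=\mathbb R^n$ | $\varepsilon^{-\Theta(1)}$ | $\varepsilon^{-\Theta(1)}$ | $\exp(\varepsilon^{-\Theta(1)})$ | $\infty$ |
| $\mathscr C=\prod_i\mathscr C_i$ | $\Theta(\varepsilon^{-3})$ | $\infty$ | $\infty$ | $\infty$ |

The upper bounds hold for every block size $q$. The lower bounds use a block size depending only on $d$, and the constrained ones use $\mathscr C=\mathbb R^n_+$. They also bound the number of evaluations of the method in [1], even though that method uses global inner products. The upper bounds concern the radius: the work per site is independent of $n$, but it is far too large for practical use.

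Section 2 explains the ideas and states the algorithms. Section 3 proves the upper bounds. Section 4 constructs the test problems that give the lower bounds, and Section 5 concludes.

## 2. Motivation and Algorithm

Throughout, $0<\varepsilon\le1/2$. We write $i\sim j$ if $|i-j|=1$, and $Q(i,s)=\{j\in V:|j-i|\le s\}$. For $U\subseteq V$, let

$$\partial U=\{(i,j):i\in U,\ j\in V\setminus U,\ i\sim j\},$$

and let $w_U$ be the vector that equals $w$ on $U$ and zero elsewhere. The letters $C,c$ denote positive constants depending only on $d$. The letter $P$ denotes a quantity of the form $\varepsilon^{-C}$. All three may change from line to line.

Suppose first that $H$ is affine. Cut the grid into cubes of side $W$, and find in each cube a bounded feasible solution of its interior equations. Average over all shifts of the partition, in the spirit of [9, 10]. Each equation fails for at most a fraction $2d/W$ of the shifts, so radius $O(1/\varepsilon)$ suffices in every dimension. The thresholds above are therefore caused by nonlinearity.

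The following heuristic guides the nonlinear case. An average of local solutions can violate equations, but monotonicity limits the violations in a cube of side $s$ to about $s^{d-1}$ sites. If we average only within thin, well-placed shells, about $s^{d-2}$ violations remain.

Without constraints, we remove these violations by a correction damped by an $\ell_1$ term. Such terms are known to produce compactly supported solutions [11]. A correction of amplitude $a$ transports energy $a^2$ and loses about $\varepsilon a$ per site. The remaining violations can thus feed an amplitude $s^{(d-2)/2}$, which dies out within distance $s$ if $d<4$ and $s$ is large. The borderline $d-2=2$ is also the critical dimension of branched transport with square-root cost [12, 13].

**Algorithm 1** ($\mathscr C=\mathbb R^n$, $d\le4$).

*Step 0.* Take $W=\lceil C_0/\varepsilon\rceil$, $\ell=8^J\ge W$, $\mu=\varepsilon/(4\ell^2)$, and an even integer $T_0$. The values of $C_0$, $J$, and $T_0$ are fixed in Section 3.

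*Step 1.* For each $k\in\ell\mathbb Z^d$, select by a fixed rule a vector $x^k\in\mathscr C$ with

$$\|x^k\|_\infty\le2,\qquad \|H_i(x^k)\|\le1/\ell\quad\text{for } i\in Q(k,4\ell). \tag{4}$$

Only its blocks in $Q(k,4\ell+1)$ are used, and they are selected from the data there.

*Step 2.* Let $Z$ be the set of sites $i$ such that $\|H_i(y)\|>\varepsilon/8$ for some average $y$ of $W$ vectors $x^k$ with $|k-i|\le4\ell$, repetitions allowed. For each $k$, choose $o\in k+\{0,\dots,\ell-1\}^d$ and $\rho\in\{4\ell,\dots,5\ell-1\}$, and set

$$\varphi_k(i)=\|i-o\|^2/\ell-\rho,\qquad B_k=\{i\in Z:0<\varphi_k(i)\le W\}.$$

The pair $(o,\rho)$ is chosen to minimize

$$E_k=\begin{cases}|B_k|,&d\le3,\\[2pt] |B_k|+\dfrac1J\displaystyle\sum_{s\in S}\dfrac{G_k(s)}{s^2},&d=4,\end{cases}$$

where $S=\{2,4,\dots,2^J\}$ and $G_k(s)$ counts the pairs $(i,j)\in B_k\times B_k$ with $|i-j|\le s$.

*Step 3.* For $\tau=1,\dots,W$, let $k(i,\tau)$ be the lexicographically first $k$ with $\varphi_k(i)\le\tau$. Set

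$$z_i^\tau=x_i^{k(i,\tau)},\qquad z=\frac1W\sum_{\tau=1}^Wz^\tau .$$

*Step 4.* For each site $i$, put $\Omega=Q(i,T_0)$ and solve

$$0\in H_j(z+w)+\mu w_j+\tfrac\varepsilon2\,\partial\|w_j\|\quad(j\in\Omega),\qquad w_j=0\quad(j\notin\Omega), \tag{5}$$

where $\partial\|w_j\|$ is the subdifferential of the norm at $w_j$. Output $t_i=z_i+w_i$.

Step 1 is possible because $t^*$ satisfies (4). Since $d\le4$, we have $\varphi_k<0$ on $k+\{0,\dots,\ell-1\}^d$. Moreover, $\varphi_k(i)\le W$ gives $\|i-o\|^2\le6\ell^2$, and hence

$$\varphi_k(i)\le W\ \Longrightarrow\ |i-k|\le4\ell\ \text{ and }\ |\varphi_k(i)-\varphi_k(j)|\le C\ \text{ for all } j\sim i. \tag{6}$$

Thus Step 3 is well defined. The inclusion (5) is maximal and strongly monotone, so it has a unique solution for every $\Omega\subseteq V$. Algorithm 1 is a local rule of radius at most $T_0+C\ell$.

For $d=1$, the shells can avoid all violations. No correction is then needed, and constraints can be kept.

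**Algorithm 2** ($\mathscr C=\prod_i\mathscr C_i$, $d=1$).

*Step 0.* Take $W=\lceil16/\varepsilon\rceil$ and $\ell=\lceil CW/\varepsilon^2\rceil$, with $C$ large.

*Step 1.* Select the $x^k$ as in Algorithm 1.

*Step 2.* For each $k\in\ell\mathbb Z$, put $y^r=(1-r/W)x^k+(r/W)x^{k+\ell}$ for $r=0,\dots,W$. Choose an integer $\rho$ with $k<\rho<k+\ell-W$ that minimizes $\sum_{r=0}^W\|H_{\rho+r}(y^r)\|^2$, omitting sites outside $V$.

*Step 3.* For $k\le i\le k+\ell$, output $t_i=y_i^{r(i)}$, where $r(i)=\min\{W,\max\{0,i-\rho\}\}$.

## 3. Convergence Analysis

The following assumptions are in force throughout this section.

(H 3.1) Problem (1) has a solution $t^*$ with $\|t^*\|_\infty\le1$.

(H 3.2) $H$ is monotone and 1-Lipschitz on $\mathbb R^n$.

(H 3.3) The problem has the grid structure described in Section 1.

They imply

$$\|H_i(t)-H_i(t')\|\le\sum_{j\in Q(i,1)}\|t_j-t_j'\|,\qquad \|H(t)\|_\infty\le3^d(1+\|t\|_\infty). \tag{7}$$

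We begin by restricting monotonicity to a set of sites.

**Lemma 1.** *For all $t,w\in\mathbb R^n$ and $U\subseteq V$,*

$$\sum_{i\in U}H_i(t+w)^Tw_i+\sum_{(i,j)\in\partial U}\|w_i\|\|w_j\|\ \ge\ H(t+w_U)^Tw_U\ \ge\ \sum_{i\in U}H_i(t)^Tw_i .$$

*Proof.* The first inequality follows from (7), applied to $t+w$ and $t+w_U$. The second is (2). □

The next lemma limits the violations caused by averaging. Averaging monotonicity inequalities, as we do here and in Lemma 4, is the idea behind the transportation formula for enlargements [14].

**Lemma 2.** *Let $U$ be the intersection of $V$ with a box having at most $s\le9\ell$ sites per side. Let $y$ be a convex combination of vectors $x$ such that $\|x\|_\infty\le2$ and $\|H_i(x)\|\le1/\ell$ on $U$. Then*

$$\sum_{i\in U}\|H_i(y)\|^2\le Cs^{d-1}.$$

*Proof.* Put $h=H(y)_U$ and $y'=y-h/2$. By (7), $\|y'-x\|_\infty\le C$ for each of the vectors $x$. Lemma 1 with $t=x$ and $w=y'-x$ gives

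$$\sum_{i\in U}H_i(y')^T(y_i'-x_i)\ge-Cs^d/\ell-Cs^{d-1}\ge-Cs^{d-1}.$$

Taking the convex combination yields $H(y')^Th\le Cs^{d-1}$. Lipschitz continuity gives $H(y')^Th\ge\|h\|^2-\|h\|^2/2$, and the claim follows. □

Lemmas 3–5 concern Algorithm 1. Put $B=\bigcup_kB_k$. The quantities denoted by $P$ do not depend on $\ell$ or $J$.

**Lemma 3.** *For every $k$, $E_k\le P\ell^{d-2}$. Furthermore,*

$$\frac1W\sum_{\tau=1}^W\|H_i(z^\tau)\|\le\frac CW\quad(i\in V),\qquad \|H_i(z)\|\le\frac\varepsilon8+\frac CW\quad(i\notin B). \tag{8}$$

*Proof.* Fix $j\in\mathbb Z^d$ and $1\le s\le4\ell$. At most $(W+1)^C$ averages occur in the definition of $Z\cap Q(j,s)$. Apply Lemma 2 to each, on the intersection of $Q(j,s)$ with the cubes $Q(k,4\ell)$ of the vectors being averaged. This gives

$$|Z\cap Q(j,s)|\le Ps^{d-1}. \tag{9}$$

Choose $(o,\rho)$ uniformly at random. For fixed $o$, a site satisfies $0<\varphi_k(i)\le W$ with probability at most $W/\ell$. By (6) and (9), $\mathbb E|B_k|\le P\ell^{d-2}$.

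Now let $d=4$ and $0<|i-j|\le\ell$. The difference $\varphi_k(i)-\varphi_k(j)$ does not depend on $\rho$. It is affine in $o$, with slope of magnitude $2|i-j|/\ell$ in some coordinate. It therefore lies in $[-W,W]$ with probability at most $2W/|i-j|$, and

$$\Pr(i,j\in B_k)\le\frac{2W^2}{\ell\,|i-j|}.$$

Summing (9) over dyadic distances gives $\sum_{j\in Z,\,0<|j-i|\le s}|i-j|^{-1}\le Ps^2$ for $s\in S$. Hence $\mathbb E\,G_k(s)\le P\ell^2s^2$. In all cases the mean of $E_k$, and so its minimum, is at most $P\ell^{d-2}$.

Finally, fix $i$. By (6), for all but $C$ values of $\tau$ we have $k(j,\tau)=k(i,\tau)$ for every $j\in Q(i,1)$. For these values, $\|H_i(z^\tau)\|\le1/\ell\le1/W$. With (7), this proves the first part of (8).

It also shows that on $Q(i,1)$ the blocks of $z$ are within $C/W$ of those of $y=W^{-1}\sum_\tau x^{k(i,\tau)}$. If $i\notin Z$, then $\|H_i(y)\|\le\varepsilon/8$. If $i\in Z\setminus B$, then $k(i,\tau)$ does not depend on $\tau$, so $\|H_i(y)\|\le1/\ell$. The second part follows from (7). □

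We next show that each site of $B$ supplies only a bounded amount of energy to the correction, however large the correction is.

**Lemma 4.** *If $C_0$ is large enough, there is $P_0=\varepsilon^{-C}$ with the following property. Let $w$ solve (5) for any $\Omega\subseteq V$, and put $a_i=\|w_i\|$. Then*

$$\sum_{i\in U}a_i\le P_0|B\cap U|+P_0\sum_{(i,j)\in\partial U}a_ia_j\qquad\text{for all }U\subseteq V. \tag{10}$$

*Proof.* Choose $r$ and $\tau$ independently and uniformly in $\{1,\dots,W\}$. Let $D$ be the set of sites within distance $r$ of $B\cap U$. Let $z'$ equal $z^\tau$ on $D$ and $z$ elsewhere, so that $\mathbb Ez'=z$.

Fix $i\in U$. If $Q(i,1)\subseteq D$, then $H_i(z')=H_i(z^\tau)$. If $Q(i,1)\cap D=\emptyset$, then $i\notin B$ and $H_i(z')=H_i(z)$. At most two values of $r$ fall under neither case. By (7) and (8),

$$\mathbb E\|H_i(z')\|\le\varepsilon/8+C/W\le\varepsilon/4$$

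when $C_0$ is large. Apply (2) to $z+w_U$ and $z'$, and take expectations:

$$H(z+w_U)^Tw_U\ge\mathbb E\,H(z')^Tw_U+\mathbb E\,H(z')^T(z-z')\ge-\frac\varepsilon4\sum_{i\in U}a_i-C(2W+1)^d|B\cap U|.$$

On the other hand, (5) gives $H_i(z+w)^Tw_i\le-\varepsilon a_i/2$ for every $i\in V$. The first inequality of Lemma 1 now yields

$$\frac\varepsilon4\sum_{i\in U}a_i\le C(2W+1)^d|B\cap U|+\sum_{(i,j)\in\partial U}a_ia_j,$$

which is (10). □

The central step turns (10) into a pointwise bound.

**Lemma 5.** *One can choose $\ell\le\varepsilon^{-C}$ if $d\le3$, and $\ell\le\exp(\varepsilon^{-C})$ if $d=4$, so that the solution of (5) satisfies $\|w\|_\infty\le\ell^2$ for every $\Omega\subseteq V$.*

*Proof.* **(i) A flow.** Form a network with the following arcs:

- from a source to each $b\in B$, with capacity $P_0$;
- from $i$ to $j$ whenever $i\sim j$, with capacity $P_0a_ia_j$;
- from each $i$ to a sink, with capacity $a_i$.

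By (10), every cut has capacity at least $\sum_{i\in V}a_i$. The maximum value of a flow equals the minimum capacity of a cut [15], so some flow $F$ saturates every sink arc. After cancelling cycles, we can order $V$ so that all flow moves forward. Let $f_i$ be the total flow entering $i$. Then $f_i=a_i+\sum_jF_{ij}$.

Put $c_1=1/(2\cdot3^d)$ and $\Gamma=c_1^2\ell^2/(4P_0)$, and take $\ell$ large enough that $\Gamma\ge1$. Since $a_i\le f_i$, it suffices to prove $f_i\le\Gamma$ for all $i$. Suppose that this fails. Let $v$ be the first site with $f_v>\Gamma$, and let $A$ be the set of earlier sites.

We represent the flow by particles. In one turn, a particle at $i$ is absorbed with probability $a_i/f_i$ and moves to $j$ with probability $F_{ij}/f_i$. Release at each $b\in B$ a mass equal to the flow from the source to $b$. By induction along the order, mass $f_i$ visits $i$ and mass $a_i$ is absorbed there. If $\pi_b$ is the probability that a particle released at $b$ visits $v$, then

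$$\Gamma<f_v\le P_0\sum_k\sum_{b\in B_k}\pi_b. \tag{11}$$

**(ii) Loss along the flow.** Call a particle *active* while it is in $A$ and has not been absorbed. A particle that leaves $A$ never returns. Consider an active particle at $i$, and let $Y\ge1$ bound $f_j$ for all neighbours $j\in A$ of $i$. We claim that

$$\Pr(\text{it becomes inactive within two turns})\ge\frac{c_1}{\sqrt{P_0Y}}. \tag{12}$$

This is clear if $a_i\ge f_i/2$. Otherwise $F_{ij}\ge c_1f_i$ for some $j$, and the claim is again clear if $j\notin A$. If $j\in A$, the capacity bound gives $a_ia_j\ge c_1f_i/P_0$. The probability is then at least

$$\frac{a_i}{f_i}+c_1\frac{a_j}{f_j}\ge2\sqrt{\frac{c_1a_ia_j}{f_if_j}}\ge\frac{2c_1}{\sqrt{P_0f_j}},$$

which proves (12).

Taking $Y=\Gamma$ shows that a particle stays active for $r$ turns with probability at most $Ce^{-r/\ell}$. A particle released at $b$ that visits $i\in A\cup\{v\}$ stays active for at least $|b-i|-1$ turns. Since $B_k\subseteq Q(k,4\ell)$ and $|B_k|\le P\ell^{d-2}$, we obtain

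$$\sum_{b\in B_k}\pi_b\le P\ell^{d-2}e^{-|k-v|/\ell},\qquad \sum_{i\in A\cap Q(k,8\ell)}a_i\le P\ell^{d-2}. \tag{13}$$

For the second estimate, the sources in $B_{k'}$ contribute at most $P\ell^{d-2}e^{-|k-k'|/\ell}$, and we sum over $k'\in\ell\mathbb Z^d$.

If $d\le3$, then (11) and (13) give $\ell^2\le P\ell$. This is a contradiction once $\ell$ exceeds a suitable power of $1/\varepsilon$.

**(iii) The case $d=4$.** We show that most particles suffer a small loss at each of many scales. Fix $k$, put $\lambda=\sqrt J$, and define

$$M(U)=|B\cap U|+\sum_{i\in A\cap U}a_i.$$

By Lemma 3 and (13), $M(Q(k,8\ell))\le P\ell^2$. Call $b\in B_k$ *crowded at scale* $s\in S$ if $M(Q(b,3s))>\lambda s^2$.

Partition $\mathbb Z^4$ into cubes of side $s$. By bounded overlap, at most $P\ell^2/(\lambda s^2)$ of these cubes contain a crowded site. By the Cauchy–Schwarz inequality, the number of crowded sites is at most

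$$\left(\frac{P\ell^2}{\lambda}\cdot\frac{G_k(s)}{s^2}\right)^{1/2}.$$

By concavity and Lemma 3, the average of this bound over $s\in S$ is at most $P\ell^2/\sqrt\lambda$. Hence at most $P\ell^2J^{-1/4}$ sites of $B_k$ are crowded at more than $J/2$ scales.

Suppose that $b$ is not crowded at scale $s$, and let $j\in A\cap Q(b,2s)$. For some $r\in\{0,\dots,s-1\}$, the sites at distance $r$ or $r+1$ from $j$ have total $M$-mass at most $2\lambda s$. Every particle visiting $j$ was either released in $Q(j,r)$ or entered it along an arc with both ends in $A$. Consequently,

$$f_j\le P_0\lambda s^2+P_0(2\lambda s)^2\le5P_0\lambda^2s^2.$$

For a particle released at $b$, we may use this value of $Y$ in (12) for each of the $s/2$ consecutive pairs of turns among $s+1,\dots,2s$. Given that the particle is active before these turns, it remains active with probability at most $\exp(-c_1/(5P_0\lambda))$.

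These ranges of turns are disjoint for different $s\in S$. Thus, if $b$ is crowded at no more than $J/2$ scales and $|b-v|>2^{J+1}$, then

$$\pi_b\le\exp\!\big(-c_1\sqrt J/(10P_0)\big)\le PJ^{-1/2}.$$

Only $C16^J=C\ell^{4/3}$ sites lie within distance $2^{J+1}$ of $v$. Altogether, $\sum_{b\in B_k}\pi_b\le P\ell^2J^{-1/4}$.

Take the geometric mean of this bound and the first bound in (13), and sum over $k$. Then (11) gives $\ell^2\le P\ell^2J^{-1/8}$. This is a contradiction once $J$ exceeds a suitable power of $1/\varepsilon$. □

We can now prove the two upper bounds.

**Theorem 1.** *Let (H 3.1)–(H 3.3) hold, with $\mathscr C=\mathbb R^n$ and $d\le4$. With suitable parameters, Algorithm 1 returns $t$ with $\|H(t)\|_\infty\le\varepsilon$. Its radius is at most $\varepsilon^{-C}$ if $d\le3$, and at most $\exp(\varepsilon^{-C})$ if $d=4$.*

*Proof.* Choose $\ell$ by Lemma 5, and let $\bar w$ solve (5) with $\Omega=V$. Then

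$$\|H(z+\bar w)\|_\infty\le\varepsilon/2+\mu\ell^2=3\varepsilon/4.$$

Fix $i$, let $w$ solve (5) with $\Omega=Q(i,T_0)$, and put $D_r=\sum_{j\in Q(i,r)}\|w_j-\bar w_j\|^2$. For $1\le r\le T_0$, monotonicity of the subdifferential and Lemma 1 give

$$-\mu D_r\ge\sum_{j\in Q(i,r)}\big(H_j(z+w)-H_j(z+\bar w)\big)^T(w_j-\bar w_j)\ge-3^d(D_{r+1}-D_{r-1}).$$

Therefore $D_{r+1}\ge(1+3^{-d}\mu)D_{r-1}$. Lemma 5 applies to both $w$ and $\bar w$, so

$$\|w_i-\bar w_i\|^2\le4\ell^4(2T_0+1)^d(1+3^{-d}\mu)^{-T_0/2}.$$

Since $\ell^4=\varepsilon^2/(16\mu^2)$, the right side is at most $(3^{-d}\varepsilon/8)^2$ when $T_0=2\lceil C\mu^{-2}\rceil$ and $C$ is large. By (7), $\|H(t)\|_\infty\le7\varepsilon/8$. The radius is at most $T_0+C\ell\le C\ell^4/\varepsilon^2$. □

**Theorem 2.** *Let (H 3.1)–(H 3.3) hold with $d=1$. Then Algorithm 2 satisfies (3) and has radius $O(\varepsilon^{-3})$.*

*Proof.* Each $t_i$ is a convex combination of points of $\mathscr C_i$, so $t\in\mathscr C$. By Lemma 2,

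$$\sum_{r=0}^W\ \sum_{i\in V\cap[k,k+\ell]}\|H_i(y^r)\|^2\le C(W+1).$$

The minimum in Step 2 is therefore at most $C(W+1)/(\ell-W-1)\le\varepsilon^2/4$. Together with (4), this gives $\|H_i(y^{r(i)})\|\le\varepsilon/2$ for $k\le i\le k+\ell$. At each neighbour of $i$, the blocks of $t$ and $y^{r(i)}$ differ by at most $4/W$. Hence $\|H_i(t)\|\le\varepsilon/2+8/W\le\varepsilon$. The radius is $O(\ell)$. □

**Remark 1.** Step 1 can be carried out by searching the projections onto $\mathscr C$ of a fine finite net. Steps 2 and 3 are finite. In Step 4 of Algorithm 1, an error of $3^{-d}\varepsilon/8$ is harmless, and forward–backward iteration reaches it in a number of steps independent of $n$. For fixed $d$, $q$, and $\varepsilon$, both algorithms thus use $O(n)$ real operations, block evaluations, and block projections.

## 4. Test Problems and Lower Bounds

The problems below are $C$-Lipschitz and have nonnegative solutions with $\|t^*\|_\infty\le2$. Rescaling them to satisfy (H 3.1) and (H 3.2) changes $\varepsilon$ only by a constant factor, so we work with them as stated. Blocks are padded to a common size by unknowns whose equations are identically zero.

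We write $H_x$ for the equation belonging to an unknown $x$, and $\Delta$ for the difference between the values at two points. Let $\sigma\in\{0,1\}$ and

$$g(u)=\max\{0,\min\{u,1-u\}\}.$$

**Problem 1 (a chain).** Take weights $\gamma_i\ge0$ with $\sum_{i=1}^N\gamma_i^2\le1$. At the sites $i=1,\dots,N$, set

$$H_{\xi_i}=u_i-u_{i-1},\qquad H_{u_i}=\xi_{i+1}-\xi_i+\gamma_i^2u_i,\qquad H_{v_i}=v_i+\gamma_ig(u_i),$$

with $u_0=\sigma$ and $\xi_{N+1}=0$. The terms containing $\xi$ cancel in (2), and $g$ is 1-Lipschitz. Thus

$$\Delta H^T\Delta t\ge\sum_i\big(\gamma_i^2(\Delta u_i)^2+(\Delta v_i)^2-\gamma_i|\Delta u_i||\Delta v_i|\big)\ge0.$$

A solution is $u_i=\sigma$, $\xi_i=\sigma\sum_{j\ge i}\gamma_j^2$, $v_i=0$.

**Problem 2 (a sheet).** Let $d\ge2$, $m=d-1$, and $V=\{1,\dots,N\}^d$. On every line in direction $e_d$, place Problem 1 with $\gamma_N=1$ and all other weights zero.

On the top face $\Pi=\{i\in V:i_d=N\}$, add the equations $u_i-u_{i-e_\alpha}=0$ for $\alpha\le m$ whenever both sites lie in $\Pi$. Add also $u_i-\sigma=0$ for $i\in\Pi$ with $i_1=1$. Write these equations as $Xu-\sigma\chi=0$, and give each a new unknown stored at $i$. Calling the new vector $\eta$, set $H_\eta=Xu-\sigma\chi$ and add $-X^T\eta$ to $H_u$.

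The added linear part is skew-symmetric, so monotonicity is preserved. The solution extends by $\eta=0$. Only the equations at sites with $i_1=1$ or $i_d=1$ depend on $\sigma$.

**Problem 3 (a sheet with a collector).** Start from Problem 2 with $N=2^K$, $K\ge2$, and call $\{i_d=N-k\}$ *layer $k$*. A *wire with input $x$* consists of new unknowns $\omega_1,\omega_2,\dots$ along a path of sites, with

$$H_{\omega_1}=\omega_1-x,\qquad H_{\omega_r}=\omega_r-\omega_{r-1}\quad(r\ge2).$$

Each dyadic cube $Q\subseteq\Pi$ of side $2^k$ has an unknown $y_Q$, stored in layer $k$ under the first corner of $Q$. For $Q=\{i\}$, this unknown is $v_i$. For $k\ge1$, each of the $2^m$ children $Q'$ of $Q$ has a wire with input $y_{Q'}$. The wire runs straight, in layer $k$, from under the first corner of $Q'$ to under that of $Q$, and it has at most $2^k$ sites. Set

$$H_{y_Q}=y_Q-\Big(\sum\omega_{\rm last}^2\Big)^{1/2},$$

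where the sum runs over the last unknowns of these wires. Finally, attach a straight *tail* wire of $N$ sites in layer $K+1$, starting under $y_\Pi$. Its input is $\kappa y_\Pi$, where $\kappa\in\{0,1\}$.

Each site stores at most $C$ unknowns. Collect all the $y_Q$ and all wire unknowns in a vector $y$. Then $H_y=y-\Phi(u_\Pi,y)$. Each component of $\Phi$ is 1-Lipschitz and no unknown enters two components, so $\Phi$ is nonexpansive. Hence

$$\Delta H^T\Delta t\ge\|\Delta u_\Pi\|^2+\|\Delta y\|^2-\Delta y^T\Delta\Phi\ge0.$$

The solution extends by $y=0$.

If $\|H(t)\|_\infty\le\varepsilon$ in Problem 3, then summing the errors along the wires gives, for $Q$ of side $2^k$ with $k\ge1$,

$$|y_Q|\ge\Big(\sum_{Q'}y_{Q'}^2\Big)^{1/2}-C_1\varepsilon2^k, \tag{14}$$

where $C_1$ depends only on $d$. Define

$$\delta_k=\big(C_1\varepsilon\,2^{k(3-m)/2}\big)^{1/2}.$$

When all $\delta_k<1/2$, we give each dyadic cube a label $\theta_Q\in[0,1]$. A single site has label 1 if $u_i>1/2$, and 0 otherwise. For a cube of side $2^k$, let $\bar\theta_Q$ be the mean label of its children. Let $\theta_Q$ be the point of $[0,1]$ nearest to $(\bar\theta_Q-\delta_k)/(1-2\delta_k)$. The label of $Q$ depends only on the values of $u$ in $Q$.

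The next lemma shows that the labels cannot change on a large scale unless a large signal reaches $y_\Pi$.

**Lemma 6.** *Let $m\ge3$. There is $c_2>0$, depending only on $d$, with the following property. If $\sum_{k=1}^K\delta_k\le c_2$, $\|H(t)\|_\infty\le\varepsilon$, and $|y_\Pi|\le2\varepsilon N$, then $|\theta_Q-\sigma|<1/2$ for every child $Q$ of $\Pi$.*

*Proof.* Taking $c_2$ small makes $\varepsilon$ and all $\delta_k$ as small as needed. Adjoin to $\Pi$ the auxiliary translate $\Pi-Ne_1$, on which $u=\sigma$ and all $y_Q=0$. Its dyadic cubes have label $\sigma$. For a cube of side $2^k$, put

$$p_Q=2^{-k(m-1)}y_Q^2,\qquad \bar p_Q=2^{1-m}\sum_{Q'}p_{Q'}.$$

Then (14) reads $\sqrt{p_Q}\ge\sqrt{\bar p_Q}-\delta_k^2$.

A *row* is a sequence $Q_1,\dots,Q_r$ of consecutive dyadic cubes of equal size along a coordinate direction. Put $\Lambda'=128m2^{m-1}$, $\Lambda_0=16$, and $\Lambda_k=\Lambda_{k-1}/(1-132\delta_k)$. For small $c_2$, all $\Lambda_k\le32$. We prove by induction that all rows and cubes of side $2^k$ satisfy

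$$|\theta_{Q_1}-\theta_{Q_r}|\le\Lambda_k\sum_{j=1}^rp_{Q_j},\qquad \operatorname{dist}(\theta_Q,\{0,1\})\le\Lambda'p_Q. \tag{15}$$

**(i) Single sites.** The second inequality is trivial. Along a row, $u$ changes by at most $\varepsilon$ per step. If the end labels differ, some site has $|u_i-1/2|\le\varepsilon$. There $|v_i|\ge1/2-2\varepsilon\ge1/4$, which proves the first inequality.

**(ii) Averaging.** Assume (15) at level $k-1$, and write $\delta=\delta_k$. The children of a row form $2^{m-1}$ rows. Averaging over them gives

$$|\bar\theta_{Q_1}-\bar\theta_{Q_r}|\le\Lambda_{k-1}\sum_j\bar p_{Q_j}. \tag{16}$$

Some child of $Q$ has $p_{Q'}\le\bar p_Q/2$. Every other child is reached from it in at most $m$ steps, each changing the label by at most $32\cdot2^{m-1}\bar p_Q$. Therefore

$$\operatorname{dist}(\bar\theta_Q,\{0,1\})\le\tfrac34\Lambda'\bar p_Q. \tag{17}$$

Call $Q$ *light* if $\bar p_Q<\delta^2$, and *heavy* otherwise. For a light cube, (17) puts $\bar\theta_Q$ within $\delta/2$ of $\{0,1\}$, so $\theta_Q\in\{0,1\}$. For a heavy cube, $p_Q\ge(1-2\delta)\bar p_Q\ge\frac34\bar p_Q$. Passing from $\bar\theta_Q$ to $\theta_Q$ does not increase the distance to $\{0,1\}$. The second inequality of (15) follows in both cases.

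**(iii) Rows.** We may assume $\theta_{Q_1}<\theta_{Q_r}$. Pass to the subrow that starts at the last cube with label at most $\theta_{Q_1}$ and ends at the first later cube with label at least $\theta_{Q_r}$. It suffices to prove the bound for this subrow. Its interior cubes have labels in $(0,1)$, so they are heavy. Let $\Sigma$ be the sum of $\bar p_Q$ over the subrow.

If its first cube is light, that cube has $\bar\theta\le\delta/2$, while the last has $\bar\theta>\delta$. Then (16) gives $\Sigma\ge\delta/64$. The same holds by symmetry if the last cube is light. So light cubes, if there are any, contribute at most $2\delta^2\le128\delta\Sigma$ to $\Sigma$. In all cases, the sum of $p_Q$ over the subrow is at least $(1-2\delta)(1-128\delta)\Sigma$.

By (16), the end labels differ by at most $\Lambda_{k-1}\Sigma/(1-2\delta)$. Since $(1-2\delta)^2(1-128\delta)\ge1-132\delta$, the induction is complete.

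Finally, $m\ge3$ and $|y_\Pi|\le2\varepsilon N$ give $\sqrt{\bar p_\Pi}\le(2+C_1)\varepsilon$. Apply (15) to a row joining an auxiliary cube to the child $Q$. This yields $|\theta_Q-\sigma|\le32\cdot2^{m-1}\bar p_\Pi<1/2$. □

**Theorem 3.** *For each $d$ there is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Consider local rules that succeed on all problems satisfying (H 3.1)–(H 3.3) with the stated $\mathscr C$, even if the block size is restricted to a suitable constant depending on $d$.*

*(a) For $\mathscr C=\mathbb R^n_+$ and $d=1$, the radius is at least $c\varepsilon^{-3}$.*

*(b) For $\mathscr C=\mathbb R^n_+$ and $d\ge2$, no finite radius suffices.*

*(c) For $\mathscr C=\mathbb R^n$, the radius is at least $c/\varepsilon$ for every $d$, and at least $\exp(c\varepsilon^{-1/2})$ for $d=4$. For $d\ge5$, no finite radius suffices.*

*Proof.* Let $T$ be the radius. A problem on $\mathbb Z^d$ is also a problem on every grid of higher dimension.

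(a) In Problem 1, put $h=\lfloor1/(4\varepsilon)\rfloor$ and $N=h\lfloor1/(64\varepsilon^2)\rfloor$. Let $\gamma_i=8\varepsilon$ at multiples of $h$, and $\gamma_i=0$ elsewhere. Suppose that (3) holds. Since $v_i\ge0$, at multiples of $h$ we have $g(u_i)\le1/8$, that is, $|u_i-1/2|\ge3/8$. In $h$ steps, $u$ changes by at most $1/4$. Thus $u_N$ lies on the same side of $1/2$ as $\sigma$. The two problems $\sigma=0,1$ differ only at site 1, so $T\ge N-1$.

(b) Take Problem 2 with $d=2$. Now (3) gives $g(u_i)\le\varepsilon$ on $\Pi$, while $u$ changes by at most $\varepsilon$ per step, starting from $\sigma$. For $\varepsilon<1/4$, the value $u_{(N,N)}$ therefore determines $\sigma$. Hence $T\ge N-1$, and $N$ is arbitrary.

(c) Problem 1 with $N=h$ and all $\gamma_i=0$ forces $|u_N-\sigma|\le1/4$. This gives $T\ge h-1$.

Now let $d\ge4$, and take Problem 3 with $\sum_{k=1}^K\delta_k\le c_2$. Suppose that $T<N/2$ and that the rule succeeds for all four pairs $(\sigma,\kappa)$.

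For $\kappa=0$, the last unknown of the tail has magnitude at most $\varepsilon N$. Its site is at distance $N-1$ from the only equation containing $\kappa$, so it receives the same value for $\kappa=1$. Going back along the tail gives $|y_\Pi|\le2\varepsilon N$ for $\kappa=1$. Lemma 6 thus applies to the outputs for $\kappa=1$ and both values of $\sigma$.

Take a child $Q$ of $\Pi$ on which $i_1>N/2$. Its sites are at distance at least $N/2$ from every equation containing $\sigma$. So $\theta_Q$ is the same for $\sigma=0$ and $\sigma=1$, which contradicts Lemma 6. Hence $T\ge2^{K-1}$.

For $d=4$, we have $\delta_k=\sqrt{C_1\varepsilon}$, and we may take $K=\lfloor c_2/\sqrt{C_1\varepsilon}\rfloor$. For $d\ge5$, we have $\sum_{k\ge1}\delta_k\le C\sqrt\varepsilon\le c_2$, so every $K\ge2$ is allowed. □

The method of [1] is not a local rule, because its conjugate parameter, hybrid weight, step size, and projection coefficient are computed from global inner products. These scalars do not remove the obstruction.

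Call a method a *vector method* if it starts from 0 and obtains each new vector by evaluating $H$ at an earlier vector, projecting an earlier vector onto $\mathscr C$, or forming a linear combination of earlier vectors. The coefficients may depend on the entire problem in any way. This class contains the method of [1], as well as the usual spectral, three-term, anchored, and Anderson-type methods.

**Corollary 1.** *Let $\varepsilon$ be sufficiently small. There are problems satisfying (H 3.1)–(H 3.3), with bounded block size, on which every vector method needs at least the following numbers of evaluations of $H$ to reach (3):*

- *$c\varepsilon^{-3}$, with $d=1$ and $\mathscr C=\mathbb R^n_+$;*
- *$cn^{1/2}$, with $d=2$, $\mathscr C=\mathbb R^n_+$, and $n$ arbitrarily large;*
- *$\exp(c\varepsilon^{-1/2})$, with $d=4$ and $\mathscr C=\mathbb R^n$;*
- *$cn^{1/5}$, with $d=5$, $\mathscr C=\mathbb R^n$, and $n$ arbitrarily large.*

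*Proof.* Each part of the proof of Theorem 3 uses at most four problems. Place them side by side, without coupling, to form a single problem with $n\le CN^d$. Suppose that a vector method solves it with $T$ evaluations, and freeze all the coefficients it used. The frozen sequence of operations acts separately and identically on the component problems. It is a local rule of radius at most $T$, since only evaluations of $H$ pass information between sites. This rule succeeds on each component, so the bounds on $T$ in that proof apply. □

## 5. Conclusion

For Lipschitz monotone equations on a grid with a uniformly bounded solution, a radius independent of the problem size achieves every prescribed maximum-norm residual exactly when $d\le4$. The radius is necessarily exponential in a power of $1/\varepsilon$ when $d=4$. Sitewise convex constraints lower the threshold to $d=1$, where the optimal radius has order $\varepsilon^{-3}$. In particular, no choice of conjugate parameter, hybrid weight, or line search can guarantee the size-independent counts seen in [1] for all such problems on a planar grid with nonnegativity constraints.

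The exact exponents in the unconstrained case remain open. So do the critical dimensions for gradients of convex functions, since our lower bounds use skew-symmetric couplings.
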